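# On the Singular Multipliers of Nonregular Mixed Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a nonregular mixed constraint $g(t,x,u)\le0$, the known necessary conditions contain a singular multiplier, which is allowed wherever the active control gradients are positively dependent. We consider bounded controls and data that are twice continuously differentiable in the control. We show that this multiplier can be confined to those directions $\gamma$ for which the Morse index of $\gamma\cdot g_{uu}$, on the kernel of the active control gradients, is smaller than their corank. The integrable multiplier is an average of multipliers satisfying a similar Legendre condition. Consequently, the classical principle, with a bounded multiplier and a Lipschitz costate, holds under a regularity condition strictly weaker than that of Mangasarian and Fromovitz. Among conditions on the first two control derivatives of the active constraints that are stable under perturbations, no weaker one excludes jumps of the costate.

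## I. INTRODUCTION

The form of the Pontryagin Maximum Principle depends on the pointwise constraints of the problem. Pure state constraints produce measures and discontinuous costates. Mixed constraints

$$g(t,x(t),u(t))\le 0$$

produce bounded multipliers and absolutely continuous costates, provided they are regular. For smooth data, regularity usually means the Mangasarian–Fromovitz condition (MFC) with respect to $u$. Its nonsmooth counterpart is the bounded slope condition of [10].

Without regularity the multiplier belongs to $(L^\infty)^*$. Becerril and de Pinho [7, Theorem 5.5] obtained weak necessary conditions containing an integrable function and a purely finitely additive measure, or pure charge; see also [8]. Dmitruk and Osmolovskii [14], [15], following Dubovitskii and Milyutin, replaced the charge by an ordinary measure. It is carried by the *phase points* of the process, that is, the points where (MFC) fails.

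Conditions of Weierstrass type belong to the general theory of Dubovitskii and Milyutin [16], for which we rely on the accounts in [13], [14]. They have also been obtained for affine-convex problems [5] and for constraints linear in the control [3]. For a single constraint, [6] gives conditions ensuring nondegeneracy, normality or the vanishing of the charge. The restrictions that these works place on the singular multiplier involve first derivatives only.

We show that many phase points need no singular multiplier. Assuming that the data are $C^2$ in the control, we prove the following for inequality constraints and arbitrary closed endpoint sets.

- The singular multiplier can be supported where an index inequality holds (Theorem 5.4). For one constraint this inequality is $g_{uu}\ge0$. The same multipliers satisfy a convexified Legendre condition. They also satisfy the Weierstrass condition on the closure of the strictly feasible controls within the radius of optimality.
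- If the index inequality fails at all phase points of the process, the classical principle holds, even if (MFC) is violated at every instant (Theorem 5.5).
- The index inequality is sharp: arbitrarily near any pair of control derivatives satisfying it, there is one for which the costate must jump (Theorem 5.6).

Our proof also covers $C^1$ data and then yields the conclusions of [7]. We claim novelty only for the second order statements.

Index bounds at abnormal points go back to Agrachev [1] and Arutyunov [2]; see also [4]. Lemma 4.2 is a variant for limits of multipliers of penalized problems. We also use penalization, relaxation [17], an iteration in the spirit of Ekeland's principle, and the compactification of DiPerna and Majda [12].

Section II introduces the problem and two notions of regularity. Section III gives examples, and Section IV collects the tools. The necessary conditions are derived in Section V.

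We write $|\cdot|$ for the Euclidean norm, $|y|_1=\sum|y_i|$ and $\mathbf 1=(1,\dots,1)$. The componentwise positive part of $y$ is $y^+$. The distance to a closed set $E$ is $d_E$, and $N_E$ is the limiting normal cone, formed by limits of proximal normals. For a quadratic form $B$ and a subspace $X$, $\operatorname{ind}(B|X)$ is the largest dimension of a subspace of $X$ on which $B$ is negative definite. A bar over a function means evaluation along the reference process.

## II. REGULARITY CONDITIONS OF FIRST AND SECOND ORDER

Let $x\in\mathbb R^n$ and $u\in\mathbb R^k$, and let $g$ take values in $\mathbb R^m$. We study

$$
(P)\quad\begin{cases}
\text{Minimize } J(x,u)=\ell(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\\
\text{over }(x,u)\in W^{1,1}\times L^\infty\text{ such that}\\
\dot x(t)=f(t,x(t),u(t)),\quad g(t,x(t),u(t))\le0\quad\text{a.e.},\\
(x(0),x(1))\in E.
\end{cases}
$$

The problem of [7] has $\ell=0$ and $E=\{x_0\}\times\mathbb R^n$. Our hypotheses are:

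**(H1)** $E$ is closed and $\ell$ is $C^1$. The functions $L,f,g$ and their first derivatives in $(x,u)$ are continuous in $(t,x,u)$.

**(H2)** (H1) holds, and $L_{uu},f_{uu},g_{uu}$ exist and are continuous in $(t,x,u)$.

An admissible process $(\bar x,\bar u)$ is a *local minimizer of radius* $R\in(0,\infty]$ if the following holds. For each finite $R'\le R$ there is $\varepsilon>0$ such that it minimizes $J$ among the admissible processes with

$$\|u-\bar u\|_\infty\le R',\qquad \|x-\bar x\|_\infty+\|u-\bar u\|_{L^1}\le\varepsilon .$$

Every weak local minimizer has this property for some $R$. The case $R=\infty$ is that of a Pontryagin minimizer.

Let $\Gamma$ be the support of the image of Lebesgue measure under $t\mapsto(t,\bar u(t))$. This is the closure in measure of $\bar u$ used in [14]. It is compact, it contains $(t,\bar u(t))$ for a.e. $t$, and $g(t,\bar x(t),u)\le0$ on it.

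Put $H(t,x,u,\lambda_0,p)=\lambda_0L+p\cdot f$. Consider a point $(t,u)$ with $g(t,\bar x(t),u)\le0$, and evaluate all functions at $(t,\bar x(t),u)$. Let $I$ be the set of active indices and let $A$ be the matrix with rows $(g_i)_u$, $i\in I$. Its *corank* is $c=|I|-\operatorname{rank}A$. Define

$$
\begin{aligned}
Z_1(t,u,\lambda_0,p)&=\{z\in\mathbb R^m_+:\ z\cdot g=0,\ \ H_u+z\cdot g_u=0\},\\
Z_2(t,u,\lambda_0,p)&=\{z\in Z_1:\ \operatorname{ind}\big((H+z\cdot g)_{uu}\,|\ker A\big)\le\max\{c-1,0\}\}.
\end{aligned}
$$

When $c\le1$, the last inequality is the Legendre condition $(H+z\cdot g)_{uu}\ge0$ on $\ker A$, and $Z_2$ is convex.

**Definition 2.1:** For $q=1,2$ let

$$D_q(t,u)=\{\gamma\in Z_q(t,u,0,0):|\gamma|_1=1\}.$$

The process is *regular of order $q$* if $D_q(t,u)=\emptyset$ for all $(t,u)\in\Gamma$.

Regularity of order one is (MFC) on $\Gamma$. If $\gamma\in D_1(t,u)$, then $c\ge1$, and $\gamma\in D_2(t,u)$ exactly when

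$$\operatorname{ind}(\gamma\cdot g_{uu}\,|\ker A)<c. \tag{1}$$

For $m=1$, regularity of order two therefore asks only that $g_{uu}$ have a negative eigenvalue at the points of $\Gamma$ where $g=0$ and $g_u=0$.

## III. EXAMPLES OF PROBLEMS WITH NONREGULAR MIXED CONSTRAINTS

A lower bound on a relative speed has the form $h(t,x)-|u-w(t,x)|^2\le0$. It violates (MFC) where $h=0$ and $u=w$, but every admissible process is regular of order two. The following instance shows what is gained.

**Example 3.1:** For $b>0$, minimize $\int_0^1(u^2-bx)\,dt$ subject to

$$\dot x=u,\qquad x-u^2\le0,\qquad x(0)=0 .$$

Along the process $(0,0)$, (MFC) and the bounded slope condition fail at every instant. The first order conditions of [7], [14] and the Weierstrass condition hold for every $b$, with $\lambda_0=1$, $p=0$, $z=b$ and no singular part.

Now suppose that $(0,0)$ is a weak local minimizer. Theorem 5.5 gives $\lambda_0=1$ and no singular part. Stationarity forces $p=0$, and the costate equation then gives $z=b$. The Legendre condition reads $2-2b\ge0$. Conversely, if $b\le1$, the constraint gives $u^2\ge bx$, so $(0,0)$ is a global minimizer. Thus the new conditions decide optimality for every $b$.

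**Example 3.2:** Minimize $-x(1)+\int_0^1|u|^{3/2}dt$ with free endpoints, subject to

$$\dot x=0,\qquad x-u^2-(t-\tfrac12)^8\le0 .$$

For a small constant $x>0$ we need $u^2\ge x/2$ on an interval of length $2(x/2)^{1/8}$. Hence $J\ge2(x/2)^{7/8}-x>0$. Also $J\ge0$ for $x\le0$. So $(0,0)$ is a local minimizer, and it is regular of order two.

The constraint is inactive a.e., so $z=0$. Without a singular multiplier the costate would be constant, with $p(0)=0$ and $p(1)=-\lambda_0$, and all multipliers would vanish. Here $L$ is only $C^1$. This shows that our second order results do not follow from any theory valid for $C^1$ data.

## IV. ON RELAXED CONTROLS AND LIMITS OF MULTIPLIERS

Let $U(\cdot)$ be a measurable multifunction whose values are nonempty compact subsets of a fixed ball. A *relaxed control* is a measurable family $\sigma=(\sigma_t)$ of probability measures with $\sigma_t(U(t))=1$ a.e. Ordinary controls are identified with families of Dirac masses. Convergence of relaxed controls means convergence of $\iint\psi\,d\sigma_t\,dt$ for every bounded $\psi$ that is measurable in $t$ and continuous in $u$.

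**Theorem 4.1:** ([17, Chapters IV and VI]) The set of relaxed controls is sequentially compact. Each of its elements is the limit of a sequence of ordinary controls with values in $U(t)$. If $f$ is continuous, bounded and Lipschitz in $x$, the solution of

$$\dot x=\int f(t,x,u)\,d\sigma_t(u),\qquad x(0)=a,$$

depends continuously on $(a,\sigma)$ in the uniform norm.

The next lemma is the source of inequality (1). It is essential that minimality holds on a ball independent of $j$. We use the elementary properties of the Brouwer degree [11, Chapter 1].

**Lemma 4.2:** Let $W\subset\mathbb R^k$ be a closed ball centred at $0$. Let $\varphi_j\to\varphi$ in $C^2(W)$ and $G_j\to G$ in $C^2(W;\mathbb R^m)$. Let $\Phi_j:\mathbb R^m\to\mathbb R$ be $C^1$ and nondecreasing in each variable. Assume that $0$ minimizes $\varphi_j+\Phi_j\circ G_j$ on $W$ and that $\zeta_j:=\nabla\Phi_j(G_j(0))\to\zeta$. Put

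$$\Lambda=\varphi+\zeta\cdot G,\qquad A=G'(0),\qquad c=m-\operatorname{rank}A .$$

Then $\Lambda'(0)=0$ and $\operatorname{ind}(\Lambda''(0)|\ker A)\le\max\{c-1,0\}$.

**Proof:** Let $\Lambda_j=\varphi_j+\zeta_j\cdot G_j$ and $A_j=G_j'(0)$. Fermat's rule gives $\Lambda_j'(0)=0$, hence $\Lambda'(0)=0$. For $v\in\ker A_j$ we have $G_j(\tau v)-G_j(0)=O(\tau^2)$. Minimality then gives $\Lambda_j(\tau v)-\Lambda_j(0)\ge o(\tau^2)$, so

$$\Lambda_j''(0)\ge0\quad\text{on }\ker A_j. \tag{2}$$

If $c=0$, each vector of $\ker A$ is a limit of vectors of $\ker A_j$, and we are done.

Let $c\ge1$ and suppose that $\Lambda''(0)$ is negative definite on a subspace $N\subset\ker A$ of dimension $c$. The space $V=N\oplus(\ker A)^\perp$ has dimension $m$. Write its elements accordingly as $v=v_0+v_1$. Since $V\cap\ker A=N$, there is $b>0$ such that $\Lambda''(0)[v,v]\le-4b|v|^2$ on the cone

$$\mathcal C=\{v\in V:|Av|\le b|v|\}.$$

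By Taylor's formula, for small $\rho$ and large $j$,

$$\Lambda_j(v)-\Lambda_j(0)\le-b|v|^2\qquad(v\in\mathcal C,\ |v|\le\rho). \tag{3}$$

For large $j$ the map $A_j|_V$ is invertible, because a nonzero vector of its kernel would lie in $\mathcal C$ and contradict (2).

Let $\pi$ be the orthogonal projection onto the $c$-dimensional space $(\operatorname{im}A)^\perp$. The image of the unit sphere of $N$ under a smooth map into this space is a null set. We can therefore choose $e\in\mathbb R^m$ with positive entries such that $\zeta\cdot e<b$ and

$$Q(v_0):=\tfrac12\pi G''(0)[v_0,v_0]+|v_0|^2\pi e\neq0\qquad\text{for all }v_0\in N\setminus\{0\}.$$

Define maps from a neighbourhood of $0$ in $V$ to $\mathbb R^m$ by

$$\Psi(v)=G(v)-G(0)+|v|^2e,\qquad\Psi_0(v)=Av_1+Q(v_0).$$

Suppose that a convex combination of $\Psi$ and $\Psi_0$ vanishes at a small $v\ne0$. Its component in $\operatorname{im}A$ gives $|v_1|=O(|v|^2)$. Its other component then gives $Q(v_0)=o(|v_0|^2)$, which is impossible. Thus, for small $\rho$, the maps $\Psi$ and $\Psi_0$ have the same degree at $0$ on the ball $\{|v|<\rho\}$ of $V$.

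This degree is even. Indeed, take a small regular value $y$ of $\Psi_0$ with $\pi y\ne0$. Its preimages have $v_0\ne0$ and occur in pairs $\pm v_0+v_1$.

For large $j$, the map $\Psi_j(v)=G_j(v)-G_j(0)+|v|^2e$ has the same even degree. The origin is a nondegenerate zero of $\Psi_j$ and contributes $\pm1$. So there is another zero $v$, with $0<|v|<\rho$. It satisfies $|A_jv|\le C|v|^2$, with $C$ independent of $j$ and $\rho$. Hence $v\in\mathcal C$ if $\rho$ was chosen small and $j$ is large.

Now $G_j(v)=G_j(0)-|v|^2e\le G_j(0)$, so $\Phi_j(G_j(v))\le\Phi_j(G_j(0))$. By (3),

$$\varphi_j(v)-\varphi_j(0)\le(\zeta_j\cdot e-b)|v|^2<0$$

for large $j$. This contradicts minimality. ∎

## V. NECESSARY CONDITIONS

Fix $q\in\{1,2\}$ and assume (H$q$). Let $(\bar x,\bar u)$ be a local minimizer of radius $R$, with cost $\bar J$. We take $\bar u$ to be Borel and bounded. We multiply $f$ by a smooth compactly supported function of $x$ equal to $1$ for $|x|\le\|\bar x\|_\infty+2$. This changes nothing near $\bar x$ and makes all trajectories exist on $[0,1]$.

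We first modify the constraint so that it depends on $x$ only for controls near $\bar u(t)$. This will localize the multipliers while keeping the minimization in $u$ on a fixed ball. For $j\ge1$ put

$$R_j=\min\{R,j\},\qquad r_j=\frac{R_1}{4j},\qquad\kappa_j=j^{-3},\qquad U_j(t)=\{u:|u-\bar u(t)|\le R_j\}.$$

Fix a smooth $\theta:\mathbb R^k\to[0,1]$ with $\theta(v)=1$ for $|v|\le\frac12$ and $\theta(v)=0$ for $|v|\ge1$. Let $\chi_j(t,u)=\theta((u-\bar u(t))/r_j)$. For $s\ge0$ define

$$G_j(t,x,s,u)=\chi_j\,\big[g(t,x,u)-s\mathbf 1\big]+(1-\chi_j)\big[g(t,\bar x(t),u)+r_j^3\mathbf 1\big].$$

A *pair* $w=(a,\sigma)$ consists of an initial state and a relaxed control for $U_j$. We denote its trajectory by $x$, its endpoints by $\xi(w)$ and its relaxed cost by $J(w)$. For an ordinary pair $w'=(a',u')$ set

$$\Delta(w,w')=|a-a'|^2+\iint|u-u'(t)|^2d\sigma_t\,dt,$$

and let $\bar w=(\bar x(0),\bar u)$.

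Choose $\eta_j>0$ so small that $\Delta(w,\bar w)\le\eta_j$ and $0\le s\le\eta_j$ imply the following.

**(a)** $\|x-\bar x\|_\infty\le1/j$. Moreover, $J(w)\ge\bar J$ if $w$ is ordinary and admissible for $(P)$.

**(b)** $g(t,x(t),u)-s\mathbf 1\le G_j(t,x(t),s,u)$ for all $t$ and all $u\in U_j(t)$.

**(c)** For all $t$, the map $u\mapsto G_j(t,x(t),s,u)-g(t,\bar x(t),u)$ has norm at most $C_0r_j$ in $C^q(U_j(t))$, where $C_0$ is independent of $j$.

**(d)** $\displaystyle\iint_{|u-\bar u(t)|>r_j/2}(1+|L_x|+|f_x|)(t,x(t),u)\,d\sigma_t\,dt\le1/j$.

Such a choice is possible. For fixed $j$, Gronwall's lemma shows that $x\to\bar x$ uniformly as $\Delta(w,\bar w)\to0$. This and local minimality give (a). Property (b) holds as soon as the components of $g(t,x(t),u)-g(t,\bar x(t),u)$ are at most $r_j^3$. The map in (c) equals

$$\chi_j\,[g(t,x(t),u)-g(t,\bar x(t),u)-s\mathbf 1]+(1-\chi_j)r_j^3\mathbf 1 .$$

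For fixed $j$ its first term tends to zero in $C^q$, and its second term has $C^2$ norm $O(r_j)$. Finally, (d) follows from Chebyshev's inequality.

Let $\varepsilon_j=\kappa_j\eta_j/36$. An ordinary pair $w=(a,u)$ is called *$s$-admissible* if

$$J(w)\le\bar J-\varepsilon_j+s,\qquad d_E(\xi(w))\le s,\qquad G_j(t,x(t),s,u(t))\le0\ \text{ a.e.}$$

**Lemma 5.1:** There are $s_j^*\in(0,\varepsilon_j]$ and an $s_j^*$-admissible pair $w_j^*=(a_j^*,u_j^*)$ with $\Delta(w_j^*,\bar w)\le25\varepsilon_j/\kappa_j$, such that no $(s_j^*/2)$-admissible pair $w$ satisfies $\Delta(w,w_j^*)\le2s_j^*/\kappa_j$.

**Proof:** Suppose not. The pair $w^0=\bar w$ is $\varepsilon_j$-admissible. Inductively we obtain $2^{-i}\varepsilon_j$-admissible pairs $w^i$ with

$$\Delta(w^{i+1},w^i)\le2^{1-i}\varepsilon_j/\kappa_j .$$

The induction can always continue, because the square roots of these bounds sum to less than $5(\varepsilon_j/\kappa_j)^{1/2}$.

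The sequence converges in $\mathbb R^n\times L^2$, and a subsequence of the controls converges a.e. The limit $w$ is $0$-admissible and satisfies $\Delta(w,\bar w)\le\eta_j$. By (b) it is admissible for $(P)$. Its cost is at most $\bar J-\varepsilon_j$, contrary to (a). ∎

For $M>0$ we now minimize, over all pairs $w$ and all $s\ge0$,

$$
\begin{aligned}
F_M(w,s)=s+\kappa_j\Delta(w,w_j^*)+M\Big[&\big((J(w)-\bar J+\varepsilon_j-s)^+\big)^2+\big((d_E(\xi(w))-s)^+\big)^2\\
&+\iint|G_j(t,x(t),s,u)^+|^2d\sigma_t\,dt\Big].
\end{aligned}
$$

**Lemma 5.2:** For some $M=M_j$ there is a minimizer $(w_j,s_j)$ with $0<s_j\le\eta_j$ and $\Delta(w_j,\bar w)\le\eta_j$.

**Proof:** We have $F_M(w_j^*,s_j^*)=s_j^*$. By Theorem 4.1, a minimizer $(w,s)$ exists. It satisfies $s\le s_j^*\le\eta_j$ and $\Delta(w,w_j^*)\le s_j^*/\kappa_j$. Minkowski's inequality gives $\Delta(w,\bar w)\le36\varepsilon_j/\kappa_j=\eta_j$.

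Suppose that $s=0$ for every $M$. The term in square brackets is at most $s_j^*/M$. Letting $M\to\infty$ along a subsequence, we obtain a pair $w=(a,\sigma)$ with

$$\Delta(w,w_j^*)\le s_j^*/\kappa_j,\qquad J(w)\le\bar J-\varepsilon_j,\qquad\xi(w)\in E .$$

Moreover, for a.e. $t$, the measure $\sigma_t$ is concentrated on $\{u\in U_j(t):G_j(t,x(t),0,u)\le0\}$.

By Theorem 4.1, $\sigma$ is a limit of ordinary controls $u^i$ with values in these sets. Their trajectories $x^i$ from $a$ converge uniformly to $x$. For large $i$ and all $u\in U_j(t)$,

$$G_j(t,x^i(t),s_j^*/2,u)-G_j(t,x(t),0,u)=\chi_j\big[g(t,x^i(t),u)-g(t,x(t),u)-\tfrac12s_j^*\mathbf 1\big]\le0 .$$

Thus, for large $i$, the pair $(a,u^i)$ is $(s_j^*/2)$-admissible and $\Delta((a,u^i),w_j^*)\le2s_j^*/\kappa_j$. This contradicts Lemma 5.1. ∎

Write $w_j=(a_j,\sigma^j)$, with trajectory $x_j$ and endpoints $\xi_j$. Let $e_j$ be a nearest point to $\xi_j$ in $E$. Replacing $d_E(\xi)$ by $|\xi-e_j|$ in $F_{M_j}$ preserves the minimizer and makes the corresponding term $C^1$ for $s>0$. Set

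$$\lambda_j=2M_j(J(w_j)-\bar J+\varepsilon_j-s_j)^+,\qquad z_j(t,u)=2M_jG_j(t,x_j(t),s_j,u)^+ .$$

Let $\beta_j=(\beta_j^0,\beta_j^1)$ be the gradient of $M_j((|\xi-e_j|-s_j)^+)^2$ at $\xi_j$. It is a proximal normal to $E$ at $e_j$. Since $s_j>0$, differentiation in $s$ gives

$$\lambda_j+|\beta_j|+\iint\chi_j|z_j|_1\,d\sigma^j_t\,dt=1. \tag{4}$$

Define $p_j$ by

$$
\begin{aligned}
-\dot p_j(t)&=\int\big[H_x(t,x_j(t),u,\lambda_j,p_j(t))+\chi_jz_j\cdot g_x(t,x_j(t),u)\big]d\sigma^j_t,\\
p_j(1)&=\lambda_j\ell_{x_1}(\xi_j)+\beta_j^1 .
\end{aligned} \tag{5}
$$

Differentiating in $a$ and using (5), we get

$$-p_j(0)=\lambda_j\ell_{x_0}(\xi_j)+\beta_j^0+2\kappa_j(a_j-a_j^*). \tag{6}$$

Next consider the variation $\sigma^j+\tau(\sigma-\sigma^j)$, $0\le\tau\le1$. The first variation of the state solves

$$\dot y=\Big(\int f_x\,d\sigma_t^j\Big)y+\int f\,d(\sigma_t-\sigma_t^j),\qquad y(0)=0 .$$

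By (5), the derivative of the objective at $\tau=0$ is $\iint\Theta_j\,d(\sigma_t-\sigma_t^j)\,dt$, where

$$\Theta_j(t,u)=H(t,x_j(t),u,\lambda_j,p_j(t))+\kappa_j|u-u_j^*(t)|^2+M_j|G_j(t,x_j(t),s_j,u)^+|^2 .$$

This derivative is nonnegative. Take for $\sigma$ a measurable selection of minimizers of $\Theta_j(t,\cdot)$ on $U_j(t)$. It follows that $\sigma^j_t$ is concentrated on these minimizers for a.e. $t$.

Let $T_j$ be the set of points $(t,u)$ such that $(t,\bar u(t))\in\Gamma$, $\chi_j(t,u)>0$, and $u$ minimizes $\Theta_j(t,\cdot)$ on $U_j(t)$. Since $R_j\le j$, the term $\kappa_j|u-u_j^*(t)|^2$ is $O(1/j)$ in $C^2(U_j(t))$.

**Lemma 5.3:** Along a subsequence, let $(t_j,u_j)\in T_j$ converge to $(t,u)$. Let $h_j>0$ satisfy $h_j/j\to0$ and

$$h_j\big(\lambda_j,\ p_j(t_j),\ z_j(t_j,u_j)\big)\to(\hat\lambda,\hat p,\zeta).$$

Then $(t,u)\in\Gamma$ and $\zeta\in Z_q(t,u,\hat\lambda,\hat p)$.

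**Proof:** Since $|u_j-\bar u(t_j)|<r_j$, we have $(t,u)\in\Gamma$. Choose a closed ball $W$ centred at $0$, of radius at most $R_1/2$, on which $g_i(t,\bar x(t),u+\cdot)<0$ for all $i\notin I$. Then $u_j+W\subset U_j(t_j)$.

By (c), $G_j(t_j,x_j(t_j),s_j,u_j+\cdot)$ converges in $C^q(W)$ to $g(t,\bar x(t),u+\cdot)$. For large $j$ its components with $i\notin I$ are therefore negative on $W$. They do not contribute to $\Theta_j$, and $\zeta_i=0$ for these indices.

The first two terms of $h_j\Theta_j(t_j,u_j+\cdot)$ converge in $C^q(W)$ to $H(t,\bar x(t),u+\cdot,\hat\lambda,\hat p)$. For $q=1$ we pass to the limit in Fermat's rule. For $q=2$ we apply Lemma 4.2 to the components in $I$, with $\Phi_j(y)=h_jM_j|y^+|^2$. ∎

We now let $j\to\infty$. Let

$$S=\{(\alpha,\gamma)\in\mathbb R_+\times\mathbb R^m_+:\alpha+|\gamma|_1=1\},$$

and let $\nu_j$ be the image of the measure $\chi_j(1+|z_j|_1)\,d\sigma_t^j\,dt$ under

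$$(t,u)\mapsto\Big(t,\ u,\ \frac{1}{1+|z_j|_1},\ \frac{z_j}{1+|z_j|_1}\Big). \tag{7}$$

These measures live on a fixed compact subset of $[0,1]\times\mathbb R^k\times S$. By (4), their mass is at most $2$.

By (4), (5), (d) and Gronwall's lemma, the functions $p_j$ are uniformly bounded and have uniformly bounded variation. More precisely, for $t'<t''$,

$$|p_j(t'')-p_j(t')|\le C\big(t''-t'+1/j+\nu_j\{t'\le t\le t''\}\big). \tag{8}$$

Pass to a subsequence along which $\nu_j\to\hat\nu$ weakly*, $\lambda_j\to\lambda_0$, $\beta_j\to\beta$ and, by Helly's theorem, $p_j\to\tilde p$ pointwise. Since $\xi_j$ and $e_j$ tend to $\bar\xi=(\bar x(0),\bar x(1))$, we have $\beta\in N_E(\bar\xi)$.

For continuous $\psi$, property (d) gives

$$\int\psi(t,u)\,\alpha\,d\hat\nu=\lim_j\iint\psi\,\chi_j\,d\sigma_t^j\,dt=\int_0^1\psi(t,\bar u(t))\,dt .$$

Hence the image of $\alpha\hat\nu$ under $(t,u,\alpha,\gamma)\mapsto(t,u,\gamma/\alpha)$ disintegrates as $dt\,\delta_{\bar u(t)}(du)\,\mu_t(d\zeta)$, where each $\mu_t$ is a probability measure. Put

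$$z(t)=\int\zeta\,d\mu_t(\zeta),\qquad\nu=\hat\nu|_{\{\alpha=0\}},$$

and regard $\nu$ as a measure in $(t,u,\gamma)$. Then

$$\int\psi\gamma\,d\hat\nu=\int_0^1\psi(t,\bar u(t))z(t)\,dt+\int\psi\gamma\,d\nu. \tag{9}$$

In the limit, (4) becomes

$$\lambda_0+|\beta|+\int_0^1|z(t)|_1dt+\|\nu\|=1. \tag{10}$$

Call $t$ a *continuity time* if $\hat\nu$ gives zero mass to the slice over $t$. All but countably many $t$ are of this kind. Integrate (5) from $0$ to a continuity time, or to $t=1$. Using (d), dominated convergence and (9), we obtain

$$\tilde p(t)=\tilde p(0)-\int_0^t(\lambda_0\bar L_x+\tilde p\cdot\bar f_x+z\cdot\bar g_x)\,d\tau-\int_{\{\tau\le t\}}\gamma\cdot g_x(\tau,\bar x(\tau),u)\,d\nu .$$

Let $p(0)=\tilde p(0)$, and let $p(t)$ be the right-hand side for $t>0$. Then $p=\tilde p$ at both endpoints and at all continuity times. By (8),

$$p_j(t_j)\to p(t)\quad\text{whenever }t_j\to t\text{ and }t\text{ is a continuity time.} \tag{11}$$

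It remains to locate the limit measure. Each $\nu_j$ is concentrated on the image of $T_j$ under (7). Consequently, every point $(t,u,\alpha,\gamma)\in\operatorname{supp}\hat\nu$ is a limit of images of points $(t_j,u_j)\in T_j$. We draw four conclusions.

First, let $\alpha=0$. Then $h_j=(1+|z_j(t_j,u_j)|_1)^{-1}\to0$. Lemma 5.3 gives $(t,u)\in\Gamma$ and $\gamma\in D_q(t,u)$.

Second, let $\alpha>0$ and let $t$ be a continuity time. Lemma 5.3 with $h_j=1$, together with (11), gives $\gamma/\alpha\in Z_q(t,u,\lambda_0,p(t))$. So $\mu_t$ is concentrated on $Z_q(t,\bar u(t),\lambda_0,p(t))$ for a.e. $t$. In finite dimensions, the mean of a probability measure lies in the convex hull of any set carrying it. Hence $z(t)$ lies in the convex hull of this set.

Third, for a.e. $t$ there is a point of $\operatorname{supp}\hat\nu$ with $u=\bar u(t)$, and $t$ is a continuity time. Suppose that $|u'-\bar u(t)|<R$ and $g(t,\bar x(t),u')<0$. For large $j$ we have $u'\in U_j(t_j)$, and (c) gives $G_j(t_j,x_j(t_j),s_j,u')<0$. The inequality $\Theta_j(t_j,u_j)\le\Theta_j(t_j,u')$ and (11) then yield

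$$H(t,\bar x(t),\bar u(t),\lambda_0,p(t))\le H(t,\bar x(t),u',\lambda_0,p(t)). \tag{12}$$

Fourth, let $K\subset\Gamma$ be compact, with $D_q=\emptyset$ on $K$. There is $C$ such that

$$|z_j(t,u)|_1\le C(\lambda_j+|p_j(t)|+1/j)$$

whenever $j\ge C$, $(t,u)\in T_j$ and $d_K(t,u)\le1/C$. Otherwise Lemma 5.3, with $h_j=1/|z_j(t_j,u_j)|_1$, would produce an element of $D_q$ at a point of $K$. Passing to the limit as in the second conclusion, we find $|\zeta|_1\le C(\lambda_0+|p(t)|)$ for $\mu_t$-a.e. $\zeta$, for a.e. $t$ with $(t,\bar u(t))\in K$.

Finally, (5) and (6) give $(-p(0),p(1))=\lambda_0\nabla\ell(\bar\xi)+\beta$. Thus $\beta=0$ if $\lambda_0$ and $p$ vanish, and (10) yields nontriviality. We have proved our main result.

**Theorem 5.4:** Let $q\in\{1,2\}$, assume (H$q$), and let $(\bar x,\bar u)$ be a local minimizer of radius $R$ for $(P)$. There exist $\lambda_0\ge0$, a function $p$ of bounded variation, $z\in L^1([0,1];\mathbb R^m_+)$ and a finite positive Borel measure $\nu$ satisfying the following conditions.

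**(NT)** $\lambda_0+\sup|p|+\|z\|_{L^1}+\|\nu\|>0$.

**(SM)** $\operatorname{supp}\nu\subset\{(t,u,\gamma):(t,u)\in\Gamma,\ \gamma\in D_q(t,u)\}$.

**(SE)** For $0<t\le1$,
$$p(t)=p(0)-\int_0^t(\lambda_0\bar L_x+p\cdot\bar f_x+z\cdot\bar g_x)\,d\tau-\int_{\{\tau\le t\}}\gamma\cdot g_x(\tau,\bar x(\tau),u)\,d\nu(\tau,u,\gamma).$$

**(TC)** $(-p(0),p(1))\in\lambda_0\nabla\ell(\bar\xi)+N_E(\bar\xi)$.

**(SC)** $z(t)\in\operatorname{conv}Z_q(t,\bar u(t),\lambda_0,p(t))$ a.e. In particular, $z\cdot\bar g=0$ and $\lambda_0\bar L_u+p\cdot\bar f_u+z\cdot\bar g_u=0$ a.e.

**(WC)** For a.e. $t$, inequality (12) holds for every $u'$ in the closure of
$$\{u:|u-\bar u(t)|<R,\ g(t,\bar x(t),u)<0\}.$$

**(BM)** For each compact $K\subset\Gamma$ on which $D_q=\emptyset$, there is $C$ such that $|z(t)|_1\le C(\lambda_0+|p(t)|)$ for a.e. $t$ with $(t,\bar u(t))\in K$.

For $m=1$ and free endpoints, disintegrating $\nu$ in $t$ gives the local minimum principle of [14]. When $q=2$, its set of phase points $\{g=0,\ g_u=0\}$ is replaced by the smaller set

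$$\{g=0,\ g_u=0,\ g_{uu}\ge0\},$$

and $z(t)$ itself satisfies the Legendre condition.

The pure charges of [7] can also be recovered. Approximate the $(t,u)$-marginal of $\gamma_i\nu$ by finite sums of point masses on $\Gamma$. Replace each point mass by a constant density on a set where $(t,\bar u(t))$ is close to that point. At stage $l$, choose these sets with total Lebesgue measure at most $2^{-l}$. Any weak* cluster point $\zeta_i\in(L^\infty)^*$ is concentrated on sets of arbitrarily small measure, so it is a pure charge. It satisfies

$$\int\psi(t,\bar u(t))\,d\zeta_i=\int\psi\gamma_i\,d\nu\qquad\text{for all continuous }\psi .$$

In the problem of [7] we have $p(1)=0$, so $p$ can be omitted from (NT). With these charges, our conditions give those of [7, Theorem 5.5].

We now turn to the regular case. The next result extends [7, Theorem 5.6].

**Theorem 5.5:** Assume (H2), and let $(\bar x,\bar u)$ be a local minimizer of radius $R$ that is regular of order two. Then Theorem 5.4 holds for $q=2$ with $\nu=0$, $z\in L^\infty$, $p$ Lipschitz, and $(\lambda_0,p(t))\ne0$ for every $t$. If the right endpoint is free, we can take $\lambda_0=1$. For a.e. $t$, (12) holds at every feasible $u'$ with $|u'-\bar u(t)|<R$ and $D_2(t,u')=\emptyset$.

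**Proof:** By (SM), $\nu=0$. By (BM) with $K=\Gamma$, the function $z$ is bounded and $|\dot p|\le C(\lambda_0+|p|)$ a.e. If $\lambda_0=0$ and $p$ vanishes at some time, Gronwall's lemma gives $p\equiv0$. Then $z=0$, contrary to (NT). For a free right endpoint we have $p(1)=\lambda_0\ell_{x_1}(\bar\xi)$, so $\lambda_0>0$.

For the last assertion, suppose that $u'$ is feasible, that $|u'-\bar u(t)|<R$, and that $u'$ is outside the closure in (WC). We show that $D_2(t,u')\ne\emptyset$. Let $G(v)$ collect the components of $g(t,\bar x(t),u'+v)$ that are active at $v=0$. Then $\max_iG_i\ge0$ on a small closed ball $W$ centred at $0$. Let $v_j$ minimize

$$j^{-3/2}|v|^2+|(G(v)+\mathbf 1/j)^+|^2\quad\text{on }W .$$

Comparison with $v=0$ gives $v_j\to0$. The vector $y_j=2(G(v_j)+\mathbf 1/j)^+$ satisfies $|y_j|_1\ge2/j$. Divide the objective by $|y_j|_1$ and translate by $v_j$. Its first term then tends to zero in $C^2$. Along a subsequence, Lemma 4.2 on $\frac12W$ shows that $\lim y_j/|y_j|_1$, extended by zeros, belongs to $D_2(t,u')$. ∎

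We finish with the sharpness of (1). Consider triples $(A,B,\gamma)$, where $A$ is an $m\times k$ matrix, $B=(B_1,\dots,B_m)$ is a list of quadratic forms on $\mathbb R^k$, and $\gamma\in\mathbb R^m_+$ has $|\gamma|_1=1$. Let $\mathcal D$ be the set of triples with

$$\gamma^TA=0,\qquad\operatorname{ind}(\gamma\cdot B|\ker A)<m-\operatorname{rank}A .$$

The inequality says that $\gamma\cdot B\ge0$ on some subspace $\Pi\subset\ker A$ of codimension at most $m-1$ in $\mathbb R^k$. By compactness of the Grassmannians, $\mathcal D$ is closed. So regularity of order two is stable under small perturbations of the first two control derivatives. The next theorem shows that no weaker condition on these derivatives with this stability excludes jumps.

**Theorem 5.6:** Arbitrarily close to any element of $\mathcal D$ there is a triple $(\tilde A,\tilde B,\tilde\gamma)$ with the following property. For some $C>0$, the process $(0,0)$ is a weak local minimizer of the problem with free endpoints

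$$
\begin{cases}
\text{Minimize }-\tilde\gamma\cdot x(1)+C|x(1)|^2,\\
\dot x=0,\quad x\in\mathbb R^m,\\
\tilde Au+\tfrac12\tilde B[u,u]+x-(t-\tfrac12)^2\mathbf 1\le0 .
\end{cases}
$$

Moreover, all multipliers satisfying Theorem 5.4, even with $q=1$, have $\lambda_0>0$ and a costate that jumps by $-\lambda_0\tilde\gamma$ at $t=\frac12$.

**Proof:** Take $(A,B,\gamma)\in\mathcal D$ and $\Pi$ as above. Put $\tilde B_i[u,u]=B_i[u,u]+\eta|u|^2$ with $\eta>0$ small. Choose $\tilde\gamma$ with positive entries and $|\tilde\gamma|_1=1$, so close to $\gamma$ that $\tilde\gamma\cdot\tilde B$ is positive definite on $\Pi$.

Compose $A$ with the orthogonal projection onto $\tilde\gamma^\perp$. The result is close to $A$ and vanishes on $\Pi$. Since $\dim(\mathbb R^k/\Pi)\le m-1$, a further small perturbation gives $\tilde A$ with $\tilde\gamma^T\tilde A=0$ and $\ker\tilde A=\Pi$. By compactness of the unit sphere, there are $b,C_1>0$ such that

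$$\tfrac12\tilde\gamma\cdot\tilde B[u,u]\ge b|u|^2-C_1|\tilde Au|^2\qquad\text{for all }u .$$

Consider an admissible process that is uniformly close to $(0,0)$. Letting $t\to\frac12$ through times at which the constraint holds, we find a small $u_0$ with

$$y:=-\big(\tilde Au_0+\tfrac12\tilde B[u_0,u_0]+x\big)\ge0 .$$

The vector $y$ is also small. For a suitable constant $C$,

$$\tilde\gamma\cdot x\le-b|u_0|^2-\tilde\gamma\cdot y+C\big(|x|^2+|y|^2+|u_0|^4\big)\le C|x|^2 .$$

The last step uses the positivity of the entries of $\tilde\gamma$. This proves minimality.

The constraints are inactive for $t\ne\frac12$. Hence $z=0$ and $\nu$ is carried by $t=\frac12$. Condition (TC) gives $p(0)=0$ and $p(1)=-\lambda_0\tilde\gamma$. By (SE), $p$ is constant apart from a jump at $\frac12$, and $\int\gamma\,d\nu=\lambda_0\tilde\gamma$. Thus $\|\nu\|=\lambda_0$, and (NT) forces $\lambda_0>0$. ∎

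## VI. FUTURE WORK

We have not treated mixed equality constraints, which [8] and [15] allow under closedness or rank assumptions. Our localization uses the margin $r_j^3$, which an equality does not provide.

Where $D_2$ is nonempty, Theorem 5.4 may still degenerate, as it does for pure state constraints. It would be useful to combine it with the methods of [6]. Two further questions remain. One is whether the convex hull in (SC) can be removed when the corank exceeds one. The other is whether (1) has a counterpart for nonsmooth constraints in the setting of [9], [10].
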